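# A short solution of the local inverse problem for maximization under linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Aloqeili's local integrability theorems for maximization under $m$ linear constraints $Ax=C(A)$. As in his paper, the data are positive and of class $\mathcal C^2$, and each $C^i$ depends only on the $i$th row of $A$ and nowhere satisfies Euler's identity of degree one. A change of variables makes $C$ constant, and a deformation argument reduces the duality step to one constraint. An objective function with the prescribed solution and multiplier ratios then exists locally if and only if Aloqeili's symmetry conditions hold and one Slutsky matrix is negative semi-definite. His final theorem follows as printed. An example shows that its curvature hypotheses, unlike ours, may admit only locally constant objectives.

**Mathematics Subject Classification.** 49N45, 91B42.

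**Keywords and phrases.** Inverse problem, linear constraints, value function, Slutsky matrix, duality.

## 1. Introduction

This paper concerns the family of problems

$$\max_x\ f(x),\qquad Ax=C(A),$$

where the parameter $A$ is a positive $m\times n$ matrix. In consumer theory, $f$ is a utility function and the rows of $A$ are price vectors. We are given a function $x(A)$ and candidates $\lambda_{ik}(A)$ for the ratios of the Lagrange multipliers, and we ask whether they come from some $f$.

For one constraint and an independent income, the classical answer is the symmetry and negative semi-definiteness of the Slutsky matrix, see Hurwicz and Uzawa [8] and Hosoya [7]. Aloqeili treated several constraints with $C$ independent of $A$ in [1], one constraint with price dependent income in [2], and the present problem in [3]. The homogeneous case, excluded here as in [3], is studied in [9]. Following [3], we divide the question into three parts.

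- **Mathematical integration.** Find a function $V(A)$ satisfying the envelope equations ([3], Thms. 4.5 and 4.8).
- **Economic integration.** Obtain positive multipliers and quasi-convexity of $V$ in each row ([3], Thm. 5.6).
- **Duality.** Find an objective $f$ with solution $x(A)$ and value function $V$ ([3], Thm. 6.4).

We solve all three locally, under Assumption 2.1 below. Two observations shorten the argument. First, dividing each row by its right-hand side is a change of coordinates, after which $C$ disappears. Second, one can move $m-1$ rows to any nearby position compatible with the chosen point without changing that point or its value, provided the remaining row compensates. Duality thereby becomes a question about a function of one variable. The coordinate expansions in the appendix of [3] and the duality theorem quoted there ([3], Thm. 6.3) are not needed. We use only the inverse function theorem and basic facts about ordinary differential equations.

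One point about the statement must be made at the outset. The problem posed in Section 2 of [3] requires $f(x(A))=V(A)$. The printed conclusion of its Theorem 6.4 omits this requirement, so a constant $f$ satisfies it. With the requirement restored, that theorem is false, as Section 6 shows. Theorem 5.4 below gives the intended conclusion under conditions that are necessary and sufficient, hence in every case where it is true. Corollary 5.5 records the printed statement.

Several ingredients are borrowed. The forms $\Omega_k$ and the reduction to the Frobenius theorem come from [3]. Dividing prices by income and recovering $f$ as a minimum of $V$ are standard devices of duality theory, and QE-concavity is due to Epstein [5]. Lemma 4.1 is a known second order criterion, see Crouzeix [4]. Lemma 5.2 is akin to the constancy of a gradient along the null directions of a degenerate Hessian [6]. For the direct problem, Partovi and Caputo [10] noted that the comparative statics matrix for two budget constraints is built from a single block.

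Section 2 fixes the notation and makes the change of variables. Sections 3, 4 and 5 treat the three parts in turn. Section 6 contains the example and Section 7 some closing comments. The appendix proves the case of the Frobenius theorem that we use.

## 2. Setting up the model

All statements are local near a matrix $\bar A\in\mathbb R^{m\times n}_{++}$, and we put $\bar x=x(\bar A)$. The rows of $A$ are $a^1,\dots,a^m$. Directions in matrix space are written $N$ and $Z$, with rows $\nu^i$ and $\zeta^i$, and $Dg[N]$ is a directional derivative. The following hypotheses, all taken from [3], are in force throughout.

**Assumption 2.1.** Near $\bar A$:

(a) $x(A)\in\mathbb R^n_{++}$ and $\lambda_{ik}(A)>0$ are of class $\mathcal C^2$, and $\lambda_{ti}\lambda_{sk}=\lambda_{si}\lambda_{tk}$ for all indices;

(b) $C^i:=a^i\cdot x(A)$ depends on $a^i$ only;

(c) $\eta_i^{-1}:=a^i\cdot\nabla C^i-C^i$ does not vanish.

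Put $p^i=\nabla C^i-x$, so that $p^i\cdot a^i=\eta_i^{-1}$. Define

$$\omega^i=p^i\cdot \mathrm da^i=a^i\cdot \mathrm dx,\qquad \Omega_k=\sum_i\lambda_{ik}\,\omega^i .$$

The two expressions for $\omega^i$ agree by (b). By (a), $\Omega_k=(\lambda_{1k}/\lambda_{11})\Omega_1$. The *envelope equations* are

$$\Omega_k=\mu_k\,\mathrm dV,\qquad V\in\mathcal C^2,\quad \mu_k>0,\quad k=1,\dots,m. \tag{2.1}$$

Since $\Omega_k$ is nonzero and of class $\mathcal C^1$, the $\mu_k$ are then of class $\mathcal C^1$. With $\lambda_i=\lambda_{i1}/\mu_1>0$, equations (2.1) give

$$D_{a^i}V=\lambda_i(\nabla C^i-x). \tag{2.2}$$

We say that a function $f$, defined near $\bar x$, *generates the data* if, for all $A$ near $\bar A$, the point $x(A)$ maximizes $f(y)$ subject to $Ay=C(A)$, and $V=f\circ x$ satisfies (2.1). The last requirement is automatic for a $\mathcal C^2$ objective whose multipliers are positive and have ratios $\lambda_{ik}$, because then $\mathrm dV=\nabla f\cdot\mathrm dx=\sum_i\lambda_i\omega^i$.

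Our only curvature condition for duality will be

$$\nu\cdot(D_{a^1}x)\nu\le0\quad\text{whenever}\quad p^1\cdot\nu=0. \tag{N}$$

Let $B$ be the matrix with rows $b^i=a^i/C^i(a^i)$, and let $\bar B$ correspond to $\bar A$. The constraints become $By=\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$.

**Lemma 2.2.** *The map $A\mapsto B$ is a local $\mathcal C^2$ diffeomorphism. In the new coordinates $\omega^i=-C^i\,x\cdot\mathrm db^i$, and* (N) *is equivalent to*

$$\beta\cdot(D_{b^1}x)\beta\le0\quad\text{whenever}\quad x\cdot\beta=0. \tag{2.3}$$

*Proof.* The derivative of $a^i\mapsto b^i$ sends $\nu$ to $\beta=(\nu-(\nabla C^i\cdot\nu)b^i)/C^i$. Since $b^i\cdot x=1$,

$$p^i\cdot\nu=-C^i\,x\cdot\beta,$$

which is the formula for $\omega^i$. If $\beta=0$, then $\nu$ is a multiple of $a^i$ orthogonal to $p^i$, so $\nu=0$ by (c). The inverse function theorem applies.

Now let $p^i\cdot\nu=0$. The vector $\dot x=(D_{a^i}x)\nu=(D_{b^i}x)\beta$ satisfies $a^i\cdot\dot x=p^i\cdot\nu=0$. Hence $\nu\cdot\dot x=C^i\,\beta\cdot\dot x$. □

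## 3. Mathematical integration: necessary and sufficient conditions

Fix $k$ and $k'$. Let $\xi$ be the direction whose only nonzero row is the $k'$th, equal to $a^{k'}$. Then $\Omega_k(\xi)=\lambda_{k'k}/\eta_{k'}\ne0$. Set

$$F(Z,N)=\sum_i\big(D\lambda_{ik}[Z]\,p^i-\lambda_{ik}\,Dx[Z]\big)\cdot\nu^i,\qquad \theta(Z)=\frac{\eta_{k'}}{\lambda_{k'k}}\big(F(\xi,Z)-F(Z,\xi)\big).$$

The symmetry condition is

$$F(Z,N)+\theta(Z)\,\Omega_k(N)=F(N,Z)+\theta(N)\,\Omega_k(Z)\quad\text{for all }Z,N. \tag{S}$$

When $Z$ and $N$ are the matrix units in positions $(s,l)$ and $(i,j)$, this is condition (4.3) of [3], term by term. (The denominator printed there is $\lambda_{kk'}$, a misprint for the $\lambda_{k'k}$ of [3], (A.13). The two agree when $k'=k$, a case which is enough for sufficiency.)

**Lemma 3.1** (Frobenius). *Let $\Omega$ be a nowhere vanishing 1-form of class $\mathcal C^2$ with $\mathrm d\Omega=\Omega\wedge\theta$, where $\theta$ is continuous. Then locally $\Omega=\mu\,\mathrm dV$ with $V\in\mathcal C^2$ and $\mu>0$.*

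The proof is in Appendix A.

**Theorem 3.2.** *Under Assumption 2.1, and for any choice of $k,k'$, condition* (S) *is equivalent to $\Omega_k\wedge\mathrm d\Omega_k=0$. It holds near $\bar A$ if and only if* (2.1) *has a solution near $\bar A$.*

*Proof.* The derivative of $\Omega_k(N)$ in the direction $Z$ is $F(Z,N)$ plus the symmetric term $\sum_i\lambda_{ik}\,\nu^i\cdot(D^2C^i)\zeta^i$. Thus $\mathrm d\Omega_k(Z,N)=F(Z,N)-F(N,Z)$, and (S) says that

$$\mathrm d\Omega_k=\Omega_k\wedge\theta .$$

This implies $\Omega_k\wedge\mathrm d\Omega_k=0$. The converse holds because the contraction of $\Omega_k\wedge\mathrm d\Omega_k$ with $\xi$ is $\Omega_k(\xi)(\mathrm d\Omega_k-\Omega_k\wedge\theta)$.

If $\Omega_k=\mu_k\mathrm dV$, with $\mu_k$ of either sign, then $\Omega_k\wedge\mathrm d\Omega_k=\mu_k\,\mathrm dV\wedge\mathrm d\mu_k\wedge\mathrm dV=0$. Conversely, assume (S). By Lemma 2.2, $\Omega_k$ has $\mathcal C^2$ coefficients in the coordinates $B$, so Lemma 3.1 gives $V$ and $\mu_k>0$. The other forms are positive multiples of $\Omega_k$, and the same $V$ serves for all of them. □

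In particular, (S) does not depend on $k$ and $k'$. Theorem 3.2 contains Theorems 4.5 and 4.8 of [3].

**Remark 3.3.** The Slutsky matrices of [3] are $S_i=(D_{a^i}x)P_i$, where $P_i=I-\eta_ia^i(p^i)^T$ projects onto $(p^i)^\perp$. The two expressions for $\omega^i$ give $AS_k=0$, so $P_i^TS_k=S_k$. Hence (N) says exactly that $S_1$ is negative semi-definite.

## 4. Economic integration

**Lemma 4.1.** *Let $g$ be of class $\mathcal C^2$ on an open convex set. Suppose that everywhere $\nabla g\ne0$ and $D^2g$ is positive semi-definite on $(\nabla g)^\perp$. Then*

$$\nabla g(a)\cdot(a'-a)\ge0\quad\Longrightarrow\quad g(a')\ge g(a).$$

*In particular, $g$ is quasi-convex.*

*Proof.* Let $\varphi(t)=g(a+t(a'-a))$ for $0\le t\le1$. The component of $a'-a$ along $\nabla g$ has length $|\varphi'|/|\nabla g|$, and $D^2g$ is nonnegative on the orthogonal component. Hence $\varphi''\ge-c|\varphi'|$ for some constant $c$.

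Suppose that $\varphi'(0)\ge0>\varphi'(t_1)$, and let $t_0$ be the last zero of $\varphi'$ before $t_1$. On $[t_0,t_1]$ we have $(e^{-ct}\varphi')'\ge0$, so $\varphi'(t_1)\ge0$, a contradiction. This proves the implication. At any point of a segment it applies to at least one of the two endpoints, which gives quasi-convexity. □

Let $T^i=D_{a^i}p^i=D^2C^i-D_{a^i}x$.

**Theorem 4.2.** *Suppose that Assumption 2.1 and* (S) *hold, and that each $T^i$ is positive semi-definite on $(p^i)^\perp$ near $\bar A$. Then, on a ball around $\bar A$, there are positive functions $\lambda_i$ and a function $V$, quasi-convex in each row, satisfying* (2.2).

*Proof.* Theorem 3.2 gives (2.2). Differentiating it, we find $\nu\cdot(D^2_{a^i}V)\nu=\lambda_i\,\nu\cdot T^i\nu\ge0$ for $\nu\perp p^i$. Apply Lemma 4.1. □

This contains Theorem 5.6 of [3], which also assumes that $T^i$ is definite on $(p^i)^\perp$ and that $C^i$ is convex.

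## 5. Duality

**Definition 5.1** ([3, 5]). A function $f$ on a neighbourhood $\mathcal X$ of $\bar x$ is *locally QE-concave* if, for every $y\in\mathcal X$, some $A$ in the domain of the data satisfies $f(y)=\max\{f(z): z\in\mathcal X,\ Az=C(A)\}$.

Let $V$ be a solution of (2.1). We work in the coordinates $B$, on a small open ball $\mathcal W$ of positive matrices centred at $\bar B$. Put $\ell_i=\lambda_iC^i>0$. By Lemma 2.2,

$$\nabla V=-\ell\,x^T,\qquad Bx=\mathbf 1. \tag{5.1}$$

Differentiating $\mathrm dV(N)=-\ell\cdot Nx$ in the direction $Z$ gives

$$D^2V(Z,N)=-D\ell[Z]\cdot Nx-Dx[Z]\cdot N^T\ell. \tag{5.2}$$

If only the first row of $N$ is nonzero, and it equals $\beta\perp x$, this becomes

$$D^2V(N,N)=-\ell_1\,\beta\cdot(D_{b^1}x)\beta. \tag{5.3}$$

The next lemma lets us move the constraints without moving the solution.

**Lemma 5.2.** *Let $B,B+N\in\mathcal W$, with $Nx(B)=0$ and $N^T\ell(B)=0$. Then $V(B+N)=V(B)$ and $x(B+N)=x(B)$.*

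*Proof.* Let $G(t)=\nabla V(B+tN)$ for $0\le t\le1$, and evaluate $x$ and $\ell$ at $B+tN$. By (5.2) and the symmetry of $D^2V$,

$$|G'(t)|\le c\,\big(|Nx|+|N^T\ell|\big).$$

The matrices $NG^T=-(Nx)\ell^T$ and $N^TG=-(N^T\ell)x^T$ vanish at $t=0$, while $|x|$ and $|\ell|$ are bounded away from zero on the segment. Therefore $|Nx|+|N^T\ell|\le c'|G(t)-G(0)|$. By Gronwall's inequality, $G$ is constant.

It follows that the derivative of $V$ along the segment is $-\ell(B)\cdot Nx(B)=0$. It also follows that $x(B+N)$ is proportional to $x(B)$. Both vectors solve $(B+N)y=\mathbf 1$, so they are equal. □

**Lemma 5.3.** *If* (N) *holds on $\mathcal W$, there is an open ball $\mathcal W'\subset\mathcal W$ centred at $\bar B$ such that*

$$B,B'\in\mathcal W',\quad B'x(B)=\mathbf 1\quad\Longrightarrow\quad V(B)\le V(B').$$

*Proof.* Define $N$ by

$$\nu^i=b'^i-b^i\quad(i\ge2),\qquad \nu^1=-\sum_{i\ge2}\frac{\ell_i(B)}{\ell_1(B)}\,\nu^i .$$

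Then $Nx(B)=0$ and $N^T\ell(B)=0$. The ratios $\ell_i/\ell_1$ are bounded near $\bar B$, so $\tilde B=B+N$ lies in $\mathcal W$ if $\mathcal W'$ is small enough. By Lemma 5.2, $V(\tilde B)=V(B)$ and $x(\tilde B)=x(B)$.

The matrices $\tilde B$ and $B'$ differ only in the first row. By (2.3) and (5.3), Lemma 4.1 applies to $g(b)=V(b,b'^2,\dots,b'^m)$. The gradient of $g$ at $\tilde b^1$ is a multiple of $x(B)$, which is orthogonal to $b'^1-\tilde b^1$. Hence $V(B')\ge V(\tilde B)$. □

We can now solve the inverse problem.

**Theorem 5.4.** *Under Assumption 2.1, some function generates the data if and only if* (S) *and* (N) *hold near $\bar A$. In that case, for every solution $V$ of* (2.1), *there is a continuous, strictly increasing, locally QE-concave function $f$ on a neighbourhood $\mathcal X$ of $\bar x$ such that, for all $A$ near $\bar A$,*

$$f(x(A))=V(A),\qquad \operatorname{argmax}\{f(y): y\in\mathcal X,\ Ay\le C(A)\}=\{x(A)\}.$$

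*Proof.* Suppose that $f$ generates the data, and let $V=f\circ x$. Theorem 3.2 gives (S). If $\beta\perp x(B)$, replacing $b^1$ by $b^1+t\beta$ keeps $x(B)$ feasible. Along this line $V$ therefore has a local minimum at $t=0$, and (5.3) gives (N).

Conversely, assume (S) and (N). Let $V$ be any solution of (2.1); one exists by Theorem 3.2. For $y\in\mathbb R^n_{++}$, let $B_y$ be the matrix with rows $b^i/(b^i\cdot y)$, so that $B_y\,y=\mathbf 1$. Since $\bar B_{\bar x}=\bar B$, we can choose a closed ball $\mathcal B\subset\mathcal W'$ around $\bar B$ and an open ball $\mathcal X\subset\mathbb R^n_{++}$ around $\bar x$ such that $B_y\in\mathcal W'$ for all $(B,y)\in\mathcal B\times\mathcal X$. Define

$$f(y)=\min_{B\in\mathcal B}V(B_y),\qquad y\in\mathcal X .$$

This function is continuous because $\mathcal B$ is compact. By (5.1), $V$ is strictly decreasing in each entry of its argument. Raising a coordinate of $y$ lowers every entry of $B_y$, so $f$ is strictly increasing.

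Let $B$ attain the minimum for $y$. If $z\in\mathcal X$ and $B_y\,z=\mathbf 1$, then $B_z=B_y$, so $f(z)\le V(B_y)=f(y)$. Thus $f$ is locally QE-concave.

Now let $B$ be interior to $\mathcal B$, with $x(B)\in\mathcal X$. Lemma 5.3 and the equality $B_{x(B)}=B$ give $f(x(B))=V(B)$. If $y\in\mathcal X$ and $By\le\mathbf 1$, then $B_y\ge B$ entrywise, so

$$f(y)\le V(B_y)\le V(B)=f(x(B)).$$

Hence $x(B)$ is a maximizer.

If equality holds, then $By=\mathbf 1$, and $B$ minimizes $V$ on $\{B'\in\mathcal B: B'y=\mathbf 1\}$. Varying the first row and using (5.1), we get $\beta\cdot x(B)=0$ for every $\beta\perp y$. So $y$ is proportional to $x(B)$, and $By=\mathbf 1$ forces $y=x(B)$. □

In our notation, the remaining objects in Theorem 6.4 of [3] are

$$M^i=D^2C^i,\qquad \mathcal E=\{N: p^i\cdot\nu^i=0\text{ for all }i\},\qquad K(N)=\sum_i\lambda_{i1}\,\nu^i\cdot\big(M^i\nu^i-Dx[N]\big).$$

**Corollary 5.5** ([3], Thm. 6.4, as printed). *Suppose that, near $\bar A$, Assumption 2.1 and* (S) *hold, each $M^i$ is positive semi-definite, and $K$ is positive definite on $\mathcal E$. Then there is a locally QE-concave $f$ with $x(A)\in\operatorname{argmax}\{f(y):Ay=C(A)\}$ for $A$ near $\bar A$.*

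*Proof.* If (N) holds near $\bar A$, take the function of Theorem 5.4. Otherwise no function generates the data, but a constant function satisfies the stated conclusion. □

The first case occurs, for instance, when $M^1=0$: evaluate $K$ on directions whose only nonzero row is the first. The next section shows that constants cannot in general be avoided in the second case.

## 6. Particular case: $m=1$, $n=3$

Let $\bar a=(1,1,1)$, $\lambda_{11}=1$, $C(a)=3+2|a-\bar a|^2$ and

$$x(a)=\Big(\frac{a_2}{a_3},\ \frac{a_1}{a_3},\ \frac{C(a)}{a_3}-\frac{2a_1a_2}{a_3^2}\Big).$$

**Theorem 6.1.** *These data satisfy all the hypotheses of Corollary 5.5 near $\bar a$. If $f$ is any function defined near $\bar x=(1,1,1)$ such that $x(a)$ maximizes $f(y)$ subject to $a\cdot y=C(a)$ for all $a$ near $\bar a$, then $f$ is constant near $\bar x$.*

*Proof.* We have $a\cdot x=C$, $\eta_1^{-1}(\bar a)=-3$ and $M^1=4I$. Let $u(y)=y_1y_2+y_3$. Then $\nabla u(x(a))=a/a_3$, so $\Omega_1=a_3\,\mathrm d(u\circ x)$ and (S) holds. At $\bar a$,

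$$Dx=\begin{pmatrix}0&1&-1\\1&0&-1\\-2&-2&1\end{pmatrix},$$

and $\mathcal E$ consists of the vectors $\nu=(s+t,s-t,-2s)$. For these,

$$K(\nu)=4(6s^2+2t^2)-(18s^2-2t^2)=6s^2+10t^2 .$$

By continuity, the hypotheses hold near $\bar a$.

Since $\det Dx(\bar a)=3$, every $y$ near $\bar x$ equals $x(a)$ for some $a$ near $\bar a$. The corresponding constraint on $z$ is $\nabla u(y)\cdot(z-y)=0$. Expanding $u$, we obtain

$$f(z)\le f(y)\quad\text{whenever}\quad u(z)-u(y)=(z_1-y_1)(z_2-y_2). \tag{6.1}$$

Use $(y_1,y_2,u)$ as coordinates on a small box $|y_1-1|,|y_2-1|\le\varepsilon$, $|u-2|\le\varepsilon^2/2$. If two points differ only in the first coordinate, or only in the second, then (6.1) applies in both orders. So $f=\phi(u)$ on the box. For any two levels $r,r'$, apply (6.1) to the points with coordinates $(1,1,r)$ and $(1+\varepsilon,\,1+(r'-r)/\varepsilon,\,r')$. This gives $\phi(r')\le\phi(r)$, so $\phi$ is constant. □

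**Remark 6.2.** The discrepancy originates in the proof of Theorem 6.2 of [3]. That proof tests the minimum of $V$ subject to $Ax^*=C(A)$ with the Hessian $D^2V$. These constraints are nonlinear in $A$, and the Hessian of the Lagrangian is $D^2V-\operatorname{diag}(\lambda_iM^i)$. In the coordinates $B$ the constraints are linear and no such term arises.

## 7. Concluding remarks

Theorem 5.4 needs no convexity of $C$, no strict definiteness and no rank condition. In particular, it covers constant $C$ with $m,n\ge2$. There the hypothesis of [3] on $K$ never holds, since $K$ vanishes on the nonzero $N\in\mathcal E$ with $\sum_i\lambda_{i1}\nu^i=0$.

The results are local, as in [3]. We have proved that $f$ is continuous and do not claim that it is quasi-concave. If $Dx(\bar A)$ has rank $n$, then $x$ has a local $\mathcal C^2$ right inverse $\sigma$, and $f=V\circ\sigma$ is of class $\mathcal C^2$ near $\bar x$.

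## Appendix A. Proof of Lemma 3.1

We use Mayer's classical method of integration along rays, which is also used in [7, 8]. Choose affine coordinates $(q,z)\in\mathbb R^{d-1}\times\mathbb R$, centred at the given point, with $\Omega(\partial_z)>0$ near the origin. Define $\gamma(t,q,v)=(tq,z(t,q,v))$ by

$$\Omega(\partial_t\gamma)=0,\qquad z(0,q,v)=v .$$

This is an ordinary differential equation for $z$ whose right-hand side is of class $\mathcal C^2$ and vanishes when $q=0$. For small $(q,v)$, the solution therefore exists on $[0,1]$ and is of class $\mathcal C^2$ in $(t,q,v)$.

The function $h=\Omega(\partial_{q_j}\gamma)$ vanishes at $t=0$. Since $\Omega(\partial_t\gamma)=0$, it satisfies

$$\partial_th=\mathrm d\Omega(\partial_t\gamma,\partial_{q_j}\gamma)=-\theta(\partial_t\gamma)\,h .$$

Hence $h=0$. The map $\Phi(q,v)=(q,z(1,q,v))$ fixes the points $(0,v)$, so it is a local $\mathcal C^2$ diffeomorphism. We have shown that $\Phi^*\Omega$ is a multiple of $\mathrm dv$, and the factor equals $\Omega(\partial_z)>0$ at the origin. Take $V=v\circ\Phi^{-1}$. □
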